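\documentclass[11pt]{article}
\usepackage[english]{babel}
\usepackage{amsmath,amsfonts,amssymb}

\title{Approachability of Convex Sets\\ in Borel Games with Partial Monitoring}
\author{Claude}
\date{Autonomous unpublished manuscript}

\newtheorem{proposition}{Proposition}[section]
\newtheorem{theorem}[proposition]{Theorem}
\newtheorem{lemma}[proposition]{Lemma}
\newtheorem{corollary}[proposition]{Corollary}
\newtheorem{definition}[proposition]{Definition}
\newtheorem{remark}[proposition]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\eps}{\varepsilon}
\newcommand{\hs}{\widehat{\mathbf{s}}}
\newcommand{\hS}{\widehat{\mathcal{S}}}
\newcommand{\hP}{\widehat{P}}
\newcommand{\orho}{\overline{\rho}}
\newcommand{\og}{\overline{g}}
\newcommand{\Cav}{\mathbf{Cav}}

\begin{document}
\maketitle

\begin{abstract}
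Perchet characterized the approachable closed convex sets of a game with partial monitoring and finitely many actions and signals. We give a necessary and sufficient condition for games with arbitrary standard Borel action and signal spaces, bounded Borel payoffs in $\R^d$ and Borel strategies. No compactness, continuity or domination is assumed. The condition is Perchet's, up to an arbitrarily small error, evaluated on the finitely additive mixed actions of the opponent. The same one-stage problem gives the exact asymptotic distance to a convex set that is not approachable. Ordinary mixed actions suffice when the opponent's action set is compact and the game is continuous in his action.

Three examples delimit the result. Approachability against i.i.d.\ opponents does not imply approachability, separation of signals in total variation is not sufficient, and the theorem fails for bounded payoffs in a Hilbert space.

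As an application, we determine what the uninformed player can guarantee in repeated games with incomplete information on one side, with finitely many states, bounded payoffs and standard Borel actions and signals.

\bigskip

\textsl{Key Words:} Repeated Games, Blackwell Approachability, Partial Monitoring, Borel Games, Finitely Additive Probabilities, Incomplete Information
\end{abstract}

\section*{Introduction}

In a repeated game with vector payoffs, a set is approachable in the sense of Blackwell \cite{Blackwell} if a player can force the average payoff to converge to it. Under partial monitoring this player sees only random signals. All he can hope to learn about a mixed action of his opponent is its \emph{flag}, the list of the laws of the signals it generates. Perchet \cite{Perchet} proved that in a finite game a closed convex set $C$ is approachable if and only if every flag has a reply that puts all the compatible payoffs in $C$.

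Later work has mostly concerned finite games. Mannor, Perchet \& Stoltz obtained efficient strategies for polytopes \cite{MPSset} and a primal form of the condition \cite{MPSprimal}. Kwon \& Perchet \cite{KwonPerchet} found the optimal worst-case rates for polytopes. The extensions beyond finite games that we know of rest on regularity assumptions. Perchet \cite{PerchetCalibration} extended his calibration-based construction to opponents with infinitely many actions. Perchet \& Quincampoix \cite{PerchetQuincampoix} allowed compact convex Euclidean sets of actions and flags, with a Lipschitz correspondence of compatible payoffs. More is known about regret. Lattimore \cite{Lattimore} treats finitely many actions and infinitely many outcomes, Foster, Rakhlin, Sekhari \& Sridharan \cite{FRSS} treat general observation models, and Hanneke \& Wang \cite{HannekeWang} characterize learnable adversarial noisy bandits.

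\medskip

We remove the finiteness of both action sets and of the signal set, and replace it by measurability alone. Theorem \ref{main} characterizes the approachable closed convex sets in every game with standard Borel actions and signals and bounded Borel payoffs in $\R^d$. It also computes the asymptotic distance to every nonempty closed convex set. The players use ordinary Borel strategies; finitely additive probabilities enter only the condition. Corollary \ref{finite} restates the condition without them: at each accuracy, one exploration law, finitely many observable events and finitely many replies must suffice. Corollary \ref{compact} recovers Perchet's condition unchanged for compact continuous games, and so contains his theorem.

The main difficulty is necessity. In \cite{Perchet} it is proved with i.i.d.\ strategies of the opponent. Proposition \ref{examples} shows that these are too weak, even in countable games. We instead extract, from an arbitrary strategy of the approaching player, a one-stage estimator of his unobserved payoffs, which we call a certificate. A reflection theorem of descriptive set theory makes this estimator Borel.

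Several ingredients have precedents. Le Cam suggested using finitely additive closures to test undominated hypotheses, and Larsson, Ramdas \& Ruf \cite{LRR} proved the corresponding theorem. Our Proposition \ref{duality} is a minmax argument of the same kind. Averages of supporting half-spaces appear in \cite{MPSprimal}. Choosing an action and an estimator together, as a function of exponential weights, is the principle of exploration by optimisation \cite{LattimoreSzepesvari}. Vectors of continuation payoffs indexed by a hidden state are familiar from De Meyer's dual game \cite{DeMeyer}.

\medskip

Following Kohlberg \cite{Kohlberg} and Perchet \cite{Perchet}, we finally turn to repeated games with incomplete information on one side. Section \ref{sectionAM} extends the $\Cav(u)$ formula of Aumann \& Maschler \cite{AumannMaschler} to Borel actions and signals. In general the formula gives the best guarantee of the uninformed player. It gives the value if the informed player has a compact action set and the game is continuous in his action.

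\section{Approachability}

For a standard Borel space $X$, let $\Delta(X)$ be the standard Borel space of countably additive probabilities on $X$. The game $\Gamma$ is given by nonempty standard Borel spaces $I$, $J$, $S$, a bounded Borel map $\rho:I\times J\to\R^d$ and a Borel map $s:I\times J\to\Delta(S)$. At stage $n$, Player 1 and Player 2 simultaneously choose $i_n\in I$ and $j_n\in J$. The payoff is $\rho_n=\rho(i_n,j_n)$, and a signal $s_n$ is drawn from $s(i_n,j_n)$. Player 1 observes only $o_n=(i_n,s_n)$, an element of $O=I\times S$. Player 2 observes everything.

Strategies are Borel maps $\sigma:\bigcup_{n\ge0}O^n\to\Delta(I)$ and $\tau:\bigcup_{n\ge0}(O\times J)^n\to\Delta(J)$. They induce a probability $\PP_{\sigma,\tau}$ on plays. We write $\orho_n=\frac1n\sum_{m\le n}\rho_m$, and similarly for other averages.

Throughout, $C$ is a nonempty closed convex set, $d_C$ is the Euclidean distance to $C$, and $C^\eps=\{d_C\le\eps\}$. Let
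\[
V_n(C)=\inf_\sigma\sup_\tau\ \E_{\sigma,\tau}\left[d_C(\orho_n)\right].
\]

\begin{definition}[Blackwell \cite{Blackwell}]
The set $C$ is approachable if for every $\eps>0$ there are $\sigma$ and $N$ such that, for all $\tau$,
\[
\sup_{n\ge N}\E_{\sigma,\tau}\left[d_C(\orho_n)\right]\le\eps
\quad\mbox{and}\quad
\PP_{\sigma,\tau}\Big(\sup_{n\ge N}d_C(\orho_n)\ge\eps\Big)\le\eps .
\]
It is weakly approachable if $V_n(C)\to0$.
\end{definition}

\subsection{Finite case}

Extend $\rho$ and $s$ to mixed actions by integration. The flag of $y\in\Delta(J)$ is $\mathbf{s}(y)=(s(i,y))_{i\in I}$. Let $\mathcal S$ be the set of flags, and let $P(x,\mu)=\{\rho(x,y);\ y\in\Delta(J),\ \mathbf{s}(y)=\mu\}$. These definitions make sense in any Borel game.

\begin{theorem}[Perchet \cite{Perchet}]\label{perchet}
If $I$, $J$ and $S$ are finite, then $C$ is approachable if and only if
\begin{equation}\label{classical}
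\forall\mu\in\mathcal S,\ \exists x\in\Delta(I),\quad P(x,\mu)\subset C.
\end{equation}
\end{theorem}

\subsection{Borel case}

For $x\in\Delta(I)$ and $j\in J$, let $Q_{x,j}$ be the law of Player 1's observation. Thus, for a bounded Borel function $f:O\to\R$,
\[
Q_{x,j}f=\int_I\int_S f(i,\omega)\,s(i,j)(d\omega)\,x(di).
\]

Let $Y$ be the set of finitely additive probabilities on the Borel sets of $J$. We give it the weakest topology for which $y\mapsto\int\phi\,dy$ is continuous for every bounded Borel $\phi$. It is convex, and compact by the Banach--Alaoglu theorem. Moreover $\Delta(J)$ is dense in $Y$. Indeed, given $y$ and finitely many functions $\phi$, cut $J$ into finitely many Borel cells on which they all oscillate little, and move the mass of each cell to one of its points.

For $x\in\Delta(I)$ and $y\in Y$, define
\[
\rho(x,y)=\int_J\rho(x,j)\,y(dj),\qquad Q_{x,y}f=\int_J Q_{x,j}f\ y(dj).
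\]
The order matters: $y$ is always integrated last. Both expressions are affine in $x$, and affine and continuous in $y$.

The \emph{extended flag} of $y\in Y$ is the family $\hs(y)=(Q_{x,y}f)_{x,f}$, indexed by all $x\in\Delta(I)$ and all bounded Borel $f:O\to\R$. The range $\hS$ of $\hs$ is compact in the product topology. By Fubini's theorem, two elements of $\Delta(J)$ have the same extended flag if and only if they have the same flag. Put
\[
\hP(x,\mu)=\{\rho(x,y);\ y\in Y,\ \hs(y)=\mu\},
\qquad
v(C)=\sup_{\mu\in\hS}\ \inf_{x\in\Delta(I)}\ \max_{z\in\hP(x,\mu)}d_C(z).
\]

\begin{theorem}\label{main}
Let $I$, $J$, $S$ be standard Borel, $s$ Borel, and $\rho$ bounded and Borel with values in $\R^d$. A nonempty closed convex set $C$ is approachable if and only if it is weakly approachable, if and only if
\begin{equation}\label{general}
\forall\mu\in\hS,\ \forall\eps>0,\ \exists x\in\Delta(I),\quad \hP(x,\mu)\subset C^\eps .
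\end{equation}
More precisely, whether or not (\ref{general}) holds:
\begin{itemize}
\item[i)] Player 1 has a strategy $\sigma$ such that, for every $\eps>0$,
\[
\lim_{N\to\infty}\ \sup_\tau\ \PP_{\sigma,\tau}\Big(\sup_{n\ge N}d_C(\orho_n)\ge v(C)+\eps\Big)=0;
\]
\item[ii)] for every $\sigma$ and every $n\ge1$, $\ \sup_\tau d_C\big(\E_{\sigma,\tau}[\orho_n]\big)\ge v(C)$.
\end{itemize}
In particular, $\lim_nV_n(C)=\inf_nV_n(C)=v(C)$.
\end{theorem}

The error $\eps$ cannot be dropped, as shown by $I=\{1,2,\dots\}$, $\rho(i,j)=1/i$ and $C=\{0\}$.

\medskip

The condition has an equivalent form that involves only ordinary probabilities. For $\pi\in\Delta(I)$ and a finite Borel partition $\mathcal A$ of $O$, let
\[
D_{\pi,\mathcal A}(y,y')=\sum_{A\in\mathcal A}\big|Q_{\pi,y}\mathbf 1_A-Q_{\pi,y'}\mathbf 1_A\big|,
\qquad D_\pi=\sup_{\mathcal A}D_{\pi,\mathcal A}.
\]
On $\Delta(J)$, $D_\pi$ is the total variation norm of the difference between the two laws of observations. We say that signals are \emph{dominated} if there is a Borel map $\nu:I\to\Delta(S)$ such that $s(i,j)\ll\nu(i)$ for all $i$ and $j$. This always holds if $S$ is countable.

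\begin{corollary}\label{finite}
The set $C$ is approachable if and only if for every $\eps>0$ there are $\pi\in\Delta(I)$, a finite Borel partition $\mathcal A$ of $O$, a finite set $X\subset\Delta(I)$ and $\delta>0$ such that
\begin{equation}\label{robust}
\forall y\in\Delta(J),\ \exists x\in X,\ \forall y'\in\Delta(J),\quad
D_{\pi,\mathcal A}(y,y')\le\delta\ \Rightarrow\ \rho(x,y')\in C^\eps .
\end{equation}
If signals are dominated, the same equivalence holds with $D_\pi$ in place of $D_{\pi,\mathcal A}$.
\end{corollary}

Regularity on the side of Player 2 alone brings back ordinary flags.

\begin{corollary}\label{compact}
Let $J$ be compact metric and $S$ Polish. Assume that, for each $i\in I$, $\rho(i,\cdot)$ is continuous and $s(i,\cdot)$ is weakly continuous. Then
\begin{equation}\label{ordinary}
v(C)=\sup_{\mu\in\mathcal S}\ \inf_{x\in\Delta(I)}\ \sup_{z\in P(x,\mu)}d_C(z).
\end{equation}
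If in addition $I$ is compact metric and each $\rho(\cdot,j)$ is continuous, then $C$ is approachable if and only if (\ref{classical}) holds.
\end{corollary}

Theorem \ref{perchet} is a special case. Three natural strengthenings of these results are false.

\begin{proposition}\label{examples}
For each item below, there are a game and a closed convex set $C$ that have the listed properties and satisfy $V_n(C)\ge1/2$ for all $n$.
\begin{enumerate}
\item The sets $I$, $J$, $S$ are countable, $d=1$, and (\ref{classical}) holds. Moreover one strategy $\sigma$ ensures $\E_{\sigma,\tau}[d_C(\orho_n)]\le(2+\log n)/n$ for all $n$ and all i.i.d.\ strategies $\tau$.
\item Player 1 has two actions, $d=1$, and (\ref{classical}) holds. Moreover the condition of Corollary \ref{finite} holds with $D_\pi$ in place of $D_{\pi,\mathcal A}$.
\item The sets $I$, $J$, $S$ are countable, $\rho$ is bounded with values in the Hilbert space $\ell_2(\N)$, and (\ref{general}) holds, integrals being taken coordinatewise.
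\end{enumerate}
\end{proposition}

\section{Certificates with partial monitoring}\label{sectioncert}

This section deals with a finite family of scalar games, indexed by $k\in K$, on the same spaces $I$, $J$, $S$. In game $k$, Player 1 pays a Borel cost $g^k:I\times J\to[-M,M]$, where $M>0$, and signals follow a Borel map $s^k$. The objects $Q^k_{x,y}$, $\hs^k$, $g^k(x,y)$ and $\PP^k_{\sigma,\tau}$ are defined as before. Player 1 must use the same strategy in all these games.

\begin{definition}
A certificate is a pair $(x,f)$, where $x\in\Delta(I)$ and $f:O\to\R^K$ is bounded and Borel, such that
\begin{equation}\label{cert}
g^k(x,j)\le Q^k_{x,j}f^k\qquad\mbox{for all }k\in K\mbox{ and }j\in J.
\end{equation}
Its price at $q\in\Delta(K)$ is $\sup_{o\in O}\langle q,f(o)\rangle$. We denote by $u(q)$ the infimum of the prices at $q$ of all certificates. For $L\ge M$, $u_L(q)$ is the same infimum over the certificates with $|f^k|\le L$ for all $k$.
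\end{definition}

Thus $f^k(o)$ is a quantity that Player 1 observes and that bounds his cost in game $k$, in expectation. Constant functions show that $-\infty\le u\le u_L\le M$.

We use the following form of the minmax theorem.

\begin{lemma}[Fan \cite{Fan}]\label{fan}
Let $\mathcal F$ be a family of continuous affine real functions on a nonempty compact convex set $Z$. Assume that every convex combination of members of $\mathcal F$ is bounded below by a member of $\mathcal F$. If $\inf_{F\in\mathcal F}F(z)<r$ for every $z\in Z$, then $\max_ZF<r$ for some $F\in\mathcal F$.
\end{lemma}

\subsection{Duality}

Let $K(q)$ be the support of $q$. Let $NR(q)$ be the set of non-revealing profiles, that is, of $\mathbf y=(y^k)\in Y^{K(q)}$ such that $\hs^k(y^k)$ does not depend on $k\in K(q)$.

\begin{proposition}\label{duality}
With the convention $\sup\emptyset=-\infty$,
\begin{equation}\label{dualformula}
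u(q)=\sup_{\mathbf y\in NR(q)}\ \inf_{x\in\Delta(I)}\ \sum_{k\in K(q)}q^kg^k(x,y^k).
\end{equation}
\end{proposition}

\textbf{Proof.} All sums over $k$ run over $K(q)$. Let $(x,f)$ be a certificate, $\mathbf y\in NR(q)$ and $k_0\in K(q)$. Integrating (\ref{cert}) gives
\[
\sum_kq^kg^k(x,y^k)\le\sum_kq^kQ^k_{x,y^k}f^k=Q^{k_0}_{x,y^{k_0}}\langle q,f\rangle\le\sup_o\langle q,f(o)\rangle .
\]
Hence $u(q)$ is at least the right-hand side of (\ref{dualformula}).

Conversely, let $r$ be a real number larger than this right-hand side. For $x\in\Delta(I)$ and bounded Borel functions $\phi^k:O\to\R$ with $\sum_kq^k\phi^k=0$, define on $Y^{K(q)}$ the continuous affine function
\[
F_{x,\phi}(\mathbf y)=\sum_kq^k\big(g^k(x,y^k)-Q^k_{x,y^k}\phi^k\big).
\]
These functions form a convex family. Indeed, consider a convex combination $\sum_l\alpha_lF_{x_l,\phi_l}$. Let $x=\sum_l\alpha_lx_l$, and let $\kappa_l:I\to[0,1]$ be a Borel density of $\alpha_lx_l$ with respect to $x$. The combination equals $F_{x,\phi}$ with $\phi^k(i,\omega)=\sum_l\kappa_l(i)\phi_l^k(i,\omega)$, and $\sum_kq^k\phi^k=0$.

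If $\mathbf y\in NR(q)$, then $F_{x,0}(\mathbf y)<r$ for some $x$. If $\mathbf y\notin NR(q)$, there are $k,k'\in K(q)$, $x$ and a bounded Borel $\psi$ with $Q^k_{x,y^k}\psi>Q^{k'}_{x,y^{k'}}\psi$. Take $\phi^k=t\psi/q^k$, $\phi^{k'}=-t\psi/q^{k'}$ and the other components equal to zero. Then $F_{x,\phi}(\mathbf y)<r$ for large $t$.

By Lemma \ref{fan}, some $F_{x,\phi}$ is smaller than $r$ everywhere. Let $c^k=\sup_j\big(g^k(x,j)-Q^k_{x,j}\phi^k\big)$. Evaluating $F_{x,\phi}$ at Dirac masses gives $\sum_kq^kc^k\le r$. Put $f^k=\phi^k+c^k$ for $k\in K(q)$ and $f^k=M$ otherwise. Then $(x,f)$ is a certificate with price at most $r$ at $q$. \hfill$\Box$

\subsection{From certificates to strategies}

\begin{proposition}\label{strategy}
Let $r\in\R$ satisfy $u(q)<r$ for all $q\in\Delta(K)$. Then there is $L\ge M$ such that $u_L(q)<r$ for all $q$. For any such $L$ and any $\eps>0$, Player 1 has a strategy $\sigma$ such that, for all $k$, all $\tau$ and all $\beta\in(0,1)$,
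\[
\PP^k_{\sigma,\tau}\left(\exists n\ge1,\ \ \og^k_n>r+\eps+\frac{5L^2}{n\eps}\log\frac{|K|}{\beta}\right)\le\frac{\beta}{|K|}.
\]
\end{proposition}

\textbf{Proof.} The price of a certificate is continuous in $q$. By compactness, there is a finite list of certificates such that at every $q$ one of them has price less than $r$. This gives $L$. If $L$ is given, the same argument gives such a list with all functions bounded by $L$.

Player 1 uses exponential weights (see \cite{CBL}) with $\eta=\eps/L^2$. At stage $n$ he computes $q_n\in\Delta(K)$, with $q^k_n$ proportional to $\exp\big(\eta\sum_{m<n}f^k_m(o_m)\big)$. He takes the first certificate $(x_n,f_n)$ of the list whose price at $q_n$ is less than $r$, and plays $x_n$. This strategy is Borel.

Hoeffding's lemma states that $\log\E e^{\lambda\xi}\le\lambda\E\xi+\lambda^2a^2/2$ whenever $|\xi|\le a$. Hence, on every play,
\[
\sum_kq^k_n\,e^{\eta f^k_n(o_n)}\le e^{\eta(r+\eps/2)} .
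\]
The product of the left-hand sides over the first $n$ stages telescopes to $|K|^{-1}\sum_k\exp\big(\eta\sum_{m\le n}f^k_m(o_m)\big)$. Therefore, for all $k$ and $n$,
\begin{equation}\label{hedge}
\sum_{m\le n}f^k_m(o_m)\le n\Big(r+\frac\eps2\Big)+\frac{L^2}{\eps}\log|K| .
\end{equation}

Fix $k$ and $\tau$, and let $\xi_m=g^k(i_m,j_m)-f^k_m(o_m)$, so that $|\xi_m|\le2L$. By (\ref{cert}), under $\PP^k_{\sigma,\tau}$ the conditional mean of $\xi_m$ given the whole past and $j_m$ is nonpositive. With $\lambda=\eps/(4L^2)$, Hoeffding's lemma shows that $\exp\big(\lambda\sum_{m\le n}(\xi_m-\eps/2)\big)$ is a supermartingale. By the maximal inequality, with probability at least $1-\beta/|K|$,
\[
\sum_{m\le n}\xi_m\le\frac{n\eps}2+\frac{4L^2}{\eps}\log\frac{|K|}\beta\qquad\mbox{for all }n.
\]
Adding (\ref{hedge}) gives the result. \hfill$\Box$

\subsection{From strategies to certificates}

Continuation values are suprema over $J$, so they need not be Borel. A real function $W$ on a standard Borel space is \emph{upper semianalytic} (u.s.a.) if every set $\{W>t\}$ is analytic. Such a function is universally measurable, and sections and sums of u.s.a.\ functions are u.s.a. We use three standard facts, in which $X$ and $Z$ are standard Borel.
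\begin{itemize}
\item[(a)] If $W$ is bounded and u.s.a.\ on $Z\times X$, and $z\mapsto\nu_z\in\Delta(X)$ is Borel, then $z\mapsto\sup_XW(z,\cdot)$ and $z\mapsto\int W(z,\cdot)\,d\nu_z$ are u.s.a.\ \cite[Propositions 7.47 and 7.48]{BS}.
\item[(b)] For such a $W$ and any $\eta>0$, there is a universally measurable $\varphi:Z\to X$ such that $W(z,\varphi(z))\ge\sup_XW(z,\cdot)-\eta$ for all $z$. For any given probability on $Z$, $\varphi$ agrees almost surely with a Borel map \cite[Proposition 7.50 and Lemma 7.27]{BS}.
\item[(c)] Let $\Phi$ be a family of subsets of $X$. Assume that, for every Polish $Z$ and every analytic $E\subset Z\times X$, the set $\{z;\ E_z\in\Phi\}$ is coanalytic. Then every analytic member of $\Phi$ is contained in a Borel member of $\Phi$. This is the First Reflection Theorem \cite[Theorem 35.10]{Kechris}, applied to complements.
\end{itemize}

The next lemma replaces a u.s.a.\ function by a Borel one, while keeping a possibly uncountable family of integral bounds.

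\begin{lemma}\label{majorant}
Let $a>0$ and let $W:O\to[-a,a]$ be u.s.a. Let $j\mapsto Q_j\in\Delta(O)$ and $c:J\to\R$ be Borel, with $Q_jW\le c(j)$ for all $j$. Then there is a Borel function $B:O\to[-a,a]$ such that $B\ge W$ and $Q_jB\le c(j)$ for all $j$.
\end{lemma}

\textbf{Proof.} By an increasing affine change of $W$ and $c$, we may replace $[-a,a]$ by $[0,1]$. On $X=O\times[0,1]$, let $\nu_j$ be the product of $Q_j$ and the Lebesgue measure. Let $\Phi$ be the family of analytic sets $A\subset X$ such that $\nu_j(A)\le c(j)$ for all $j$.

Let $E\subset Z\times X$ be analytic. By (a), the function $(z,j)\mapsto\nu_j(E_z)-c(j)$ is u.s.a. The set $\{z;\ E_z\notin\Phi\}$ is the projection of the set where this function is positive, so it is analytic. Hence (c) applies to $\Phi$.

The set $A=\{(o,t)\in X;\ t<W(o)\}$ is the union of the sets $\{W>t'\}\times[0,t')$ over rational $t'\in[0,1]$, so it is analytic. It belongs to $\Phi$ because $\nu_j(A)=Q_jW$. Let $A'\supset A$ be a Borel member of $\Phi$, and let $B(o)$ be the Lebesgue measure of the section $A'_o$. Then $B$ is Borel, $B\ge W$, and $Q_jB=\nu_j(A')\le c(j)$. \hfill$\Box$

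\begin{proposition}\label{extraction}
For every strategy $\sigma$, every $n\ge1$ and every $q\in\Delta(K)$,
\[
u(q)\le u_{2Mn}(q)\le\sum_{k\in K}q^k\sup_\tau\E^k_{\sigma,\tau}\big[\og^k_n\big].
\]
\end{proposition}

\textbf{Proof.} Let $W^k_n=0$ on $O^n$. For $0\le m<n$ and every $h\in O^m$, define
\begin{equation}\label{bellman}
W^k_m(h)=\sup_{j\in J}\Big(g^k(\sigma(h),j)+Q^k_{\sigma(h),j}W^k_{m+1}(h,\cdot)\Big).
\end{equation}
By (a) and backward induction, the bracket is u.s.a.\ in $(h,j)$, the function $W^k_m$ is u.s.a., and $|W^k_m|\le(n-m)M$.

We first check that
\begin{equation}\label{bestreply}
W^k_0\le n\sup_\tau\E^k_{\sigma,\tau}\big[\og^k_n\big].
\end{equation}
Fix $k$ and $\eta>0$. By (b), there are universally measurable maps $\varphi_m:O^m\to J$ that are $\eta$-optimal in (\ref{bellman}). We construct by induction Borel maps $\tau_m:O^m\to J$, with which Player 2 plays $j_{m+1}=\tau_m(h_m)$, where $h_m=(o_1,\dots,o_m)$. Once $\tau_0,\dots,\tau_{m-1}$ are chosen, the law of $h_m$ in game $k$ is determined. We take $\tau_m$ equal to $\varphi_m$ almost surely under this law. For the resulting strategy $\tau$ and every $m<n$,
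\[
\E^k_{\sigma,\tau}\big[W^k_m(h_m)\big]\le\eta+\E^k_{\sigma,\tau}\big[g^k(i_{m+1},j_{m+1})+W^k_{m+1}(h_{m+1})\big].
\]
Summing over $m$ and letting $\eta\to0$ gives (\ref{bestreply}).

Now let $w_m=\inf_{h\in O^m}\langle q,W_m(h)\rangle$, where the infimum runs over all histories, whatever their probability. Since $w_n=0$, there is $m<n$ with $w_m-w_{m+1}\le w_0/n$. Given $\eta>0$, choose $h\in O^m$ such that $\langle q,W_m(h)\rangle\le w_m+\eta$, and let $x=\sigma(h)$. By (\ref{bellman}),
\[
Q^k_{x,j}W^k_{m+1}(h,\cdot)\le W^k_m(h)-g^k(x,j)\qquad\mbox{for all }k\mbox{ and }j.
\]
The right-hand side is Borel in $j$. Lemma \ref{majorant} therefore gives Borel functions $B^k\ge W^k_{m+1}(h,\cdot)$, with $|B^k|\le Mn$, that satisfy the same inequalities.

Put $f^k=W^k_m(h)-B^k$. Then $(x,f)$ is a certificate and $|f^k|\le2Mn$. For every $o\in O$,
\[
\langle q,f(o)\rangle\le\langle q,W_m(h)\rangle-\langle q,W_{m+1}(h,o)\rangle\le w_m+\eta-w_{m+1}\le\frac{w_0}n+\eta .
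\]
Since $w_0=\langle q,W_0\rangle$ and $\eta$ is arbitrary, (\ref{bestreply}) gives the result. \hfill$\Box$

\section{Proofs of the main results}

\subsection{Proof of Theorem \ref{main}}

Let $R$ be the closed convex hull of the range of $\rho$. It is compact and contains every set $\hP(x,\mu)$. Fix $M>0$ with $M\ge\max_Rd_C+\mathrm{diam}\,R$.

A \emph{tangent} is an affine function $z\mapsto d_C(z_0)+\langle\theta,z-z_0\rangle$, where $z_0\in R$ and $\theta$ is a subgradient of $d_C$ at $z_0$. A tangent is $1$-Lipschitz, lies below $d_C$, and has absolute value at most $M$ on $R$. Tangents at the points of an $\eps/2$-net of $R$ form a finite family $\ell=(\ell^k)_{k\in K}$ with
\begin{equation}\label{net}
d_C\le\max_{k\in K}\ell^k+\eps\quad\mbox{on }R.
\end{equation}
By the usual volume bound, one can take $|K|\le(1+4M/\eps)^d$.

To any finite family $\ell$ of tangents we associate the scalar games $g^k=\ell^k\circ\rho$, $s^k=s$. Let $u^\ell$ and $u^\ell_L$ be the corresponding functions of Section \ref{sectioncert}.

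\begin{lemma}\label{link}
One has $v(C)=\sup_{\ell,q}u^\ell(q)$, where the supremum runs over the finite families $\ell=(\ell^k)_{k\in K}$ of tangents and over $q\in\Delta(K)$.
\end{lemma}

\textbf{Proof.} Let $\mathbf y\in NR(q)$, with common extended flag $\mu$. For every $x$,
\[
\sum_{k\in K(q)}q^k\ell^k\big(\rho(x,y^k)\big)\le\max_{\hP(x,\mu)}d_C .
\]
Proposition \ref{duality} gives $u^\ell(q)\le v(C)$.

Conversely, let $r>\sup_{\ell,q}u^\ell(q)$. Fix $\mu\in\hS$, $\eps>0$ and a family $\ell$ satisfying (\ref{net}). The functions
\[
\psi^k(x)=\max\big\{\ell^k(\rho(x,y));\ y\in Y,\ \hs(y)=\mu\big\}
\]
are convex on $\Delta(I)$. For each $q$ there is a certificate $(x,f)$ with price less than $r$ at $q$. Let $y_0$ have extended flag $\mu$. Integrating (\ref{cert}) gives $\psi^k(x)\le Q_{x,y_0}f^k$ for all $k$, hence $\langle q,\psi(x)\rangle<r$.

Lemma \ref{fan}, applied on $\Delta(K)$ to the functions $q\mapsto\langle q,\psi(x)\rangle$, now gives a single $x$ with $\max_k\psi^k(x)<r$. By (\ref{net}), $d_C\le r+\eps$ on $\hP(x,\mu)$. Therefore $v(C)\le r+\eps$. \hfill$\Box$

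\medskip

\textbf{Sufficiency.} We prove i). Let $b\ge1$ be an integer, let $\eps=1/(3b)$, and take $\ell$ as in (\ref{net}). By Lemma \ref{link}, Proposition \ref{strategy} applies with $r=v(C)+\eps$. All the probabilities $\PP^k_{\sigma,\tau}$ coincide, so we may take a union bound over $k$, with $\beta=2^{-b}$. We obtain a strategy $\sigma_b$ and a constant $c_b\ge1$ such that, against every $\tau$ and with probability at least $1-2^{-b}$,
\begin{equation}\label{block}
d_C(\orho_t)\le v(C)+\frac1b+\frac{c_b}t\qquad\mbox{for all }t\ge1.
\end{equation}

Divide time into blocks, the $b$-th of length $T_b\ge b(c_1+\dots+c_{b+1})$. Let $\sigma$ start $\sigma_b$ afresh at the beginning of block $b$. Fix $b_0\ge1$. Given any history before a block, the continuation of $\tau$ is again a strategy. So, with probability at least $1-2^{-b_0}$, (\ref{block}) holds for the averages computed within each block $b>b_0$. On this event, if $n$ lies in block $b>b_0$, the convexity of $d_C$ gives
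\[
d_C(\orho_n)\le v(C)+\frac1{b_0}+\frac{M(T_1+\dots+T_{b_0})}{n}+\frac{c_1+\dots+c_b}{n}.
\]
Since $n\ge T_{b-1}$, the last term is at most $1/b_0$. Choosing first $b_0$ and then $N$ large proves i).

\medskip

\textbf{Necessity.} We prove ii). For all $\sigma$, $n$, $\ell$ and $q$, Proposition \ref{extraction} gives
\[
u^\ell(q)\le\sum_kq^k\sup_\tau\ell^k\big(\E_{\sigma,\tau}[\orho_n]\big)\le\sup_\tau d_C\big(\E_{\sigma,\tau}[\orho_n]\big).
\]
By Lemma \ref{link}, the supremum of the left-hand side is $v(C)$.

\medskip

Jensen's inequality and ii) give $V_n(C)\ge v(C)$ for all $n$. Since payoffs are bounded, i) gives $\limsup_nV_n(C)\le v(C)$. Finally, (\ref{general}) means that $v(C)=0$. In that case $C$ is approachable by i), hence weakly approachable. Otherwise it is not weakly approachable, hence not approachable. \hfill$\Box$

\begin{remark}\label{banach}
This proof needs finite dimension only to make $R$ compact; the bound on $|K|$ was not used. Theorem \ref{main} thus holds for payoffs in a Banach space, provided that $\rho$ has relatively compact range.
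\end{remark}

The size of certificates also controls the speed of convergence from both sides.

\begin{corollary}
For $L\ge M$, let $v_L(C)=\sup_{\ell,q}u^\ell_L(q)$. For all $n\ge1$ and $L\ge M$,
\[
v_{2Mn}(C)\ \le\ V_n(C)\ \le\ v_L(C)+\frac Mn+2L\sqrt{\frac{5\big(1+d\log(1+4n)\big)}{n}} .
\]
Hence $V_n(C)-v(C)=O(n^{-\alpha})$ for some $\alpha>0$ if and only if $v_L(C)-v(C)=O(L^{-\alpha'})$ for some $\alpha'>0$.
\end{corollary}

\textbf{Proof.} The lower bound follows from Proposition \ref{extraction}, as in the proof of necessity. For the upper bound, use (\ref{net}) with accuracy $M/n$, so that $|K|\le(1+4n)^d$. Apply Proposition \ref{strategy} with any $r>v_L(C)$, take a union bound over $k$ and integrate the tail. This gives
\[
V_n(C)\le r+\frac Mn+\eps+\frac{5L^2(1+\log|K|)}{n\eps},
\]
and we optimize in $\eps$. For the last assertion, take $L=Mn^{1/4}$ in one direction, and use that $v_L(C)$ is nonincreasing in $L$ in the other. \hfill$\Box$

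\subsection{Proofs of Corollaries \ref{finite} and \ref{compact}}

\textbf{Proof of Corollary \ref{finite}.} Assume that $C$ is approachable and fix $\eps>0$. For each $\mu\in\hS$, (\ref{general}) gives $x_\mu$ such that $d_C<\eps$ on $\hP(x_\mu,\mu)$. The image under $\hs$ of the compact set $\{y'\in Y;\ d_C(\rho(x_\mu,y'))\ge\eps\}$ is closed and does not contain $\mu$. So there are a nonempty finite set $F_\mu$ of coordinates and $\eta_\mu>0$ with the following property: $\rho(x_\mu,y')\in C^\eps$ whenever $\hs(y')$ is within $2\eta_\mu$ of $\mu$ on $F_\mu$.

The extended flags at distance less than $\eta_\mu$ from $\mu$ on $F_\mu$ form an open set. Finitely many of these sets cover $\hS$. Let $X$ consist of the corresponding $x_\mu$, let $\eta$ be the least of the corresponding $\eta_\mu$, and let $\{(x_l,f_l);\ 1\le l\le p\}$ be the union of the corresponding $F_\mu$. Then for each $y$ there is $x\in X$ such that $\rho(x,y')\in C^\eps$ whenever
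\begin{equation}\label{close}
\big|Q_{x_l,y}f_l-Q_{x_l,y'}f_l\big|\le\eta\qquad\mbox{for all }l\le p.
\end{equation}

Let $\pi=\frac1p\sum_lx_l$, let $\kappa_l:I\to[0,p]$ be a Borel density of $x_l$ with respect to $\pi$, and let $\widetilde f_l(i,\omega)=\kappa_l(i)f_l(i,\omega)$. Then $Q_{x_l,y}f_l=Q_{\pi,y}\widetilde f_l$. Choose $\mathcal A$ so that every $\widetilde f_l$ oscillates by at most $\eta/4$ on each cell. The left-hand side of (\ref{close}) is then at most
\[
\eta/2+\|\widetilde f_l\|_\infty\,D_{\pi,\mathcal A}(y,y').
\]
This proves (\ref{robust}) for small $\delta$. Since $D_{\pi,\mathcal A}\le D_\pi$, it also proves the version with $D_\pi$.

\medskip

Conversely, assume (\ref{robust}) and let $\mu=\hs(y_0)$ with $y_0\in Y$. The pseudo-distance $D_{\pi,\mathcal A}$ is continuous on $Y\times Y$. By density, there is $y\in\Delta(J)$ with $D_{\pi,\mathcal A}(y,y_0)<\delta$. Let $x$ be the reply to $y$ given by (\ref{robust}). Any $y_1\in Y$ with extended flag $\mu$ also satisfies $D_{\pi,\mathcal A}(y,y_1)<\delta$. It is therefore a limit of elements $y'\in\Delta(J)$ with $D_{\pi,\mathcal A}(y,y')<\delta$, and so $\rho(x,y_1)\in C^\eps$. This proves (\ref{general}).

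\medskip

Finally, assume that signals are dominated by $\nu$ and that the condition holds with $D_\pi$. Fix $\eps$ and the associated $\pi$, $X$, $\delta$. Every $Q_{\pi,z}$ with $z\in\Delta(J)$ has a density with respect to $\overline\nu(di,d\omega)=\pi(di)\,\nu(i)(d\omega)$. Let $\ell$ be a finite family of tangents, $q\in\Delta(K)$, $\mathbf y\in NR(q)$ and $k_0\in K(q)$. Consider the affine map
\[
T(\mathbf z)=\Big(\big(\rho(x,z^k)-\rho(x,y^k)\big)_{x\in X,\,k\in K(q)},\ \big(Q_{\pi,z^k}-Q_{\pi,z^{k_0}}\big)_{k\in K(q)}\Big)
\]
from $\Delta(J)^{K(q)}$ to the Banach space $(\R^d)^{X\times K(q)}\times L^1(\overline\nu)^{K(q)}$.

Every element of $L^\infty(\overline\nu)$ has a bounded Borel representative, and $\mathbf y$ is non-revealing. Hence $T(\mathbf z)$ tends weakly to $0$ along any net $\mathbf z$ converging to $\mathbf y$. The range of $T$ is convex, so by Mazur's theorem $0$ belongs to its norm closure. We can thus choose $\mathbf z$ such that, for all $k\in K(q)$ and $x\in X$,
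\[
D_\pi(z^{k_0},z^k)\le\delta\quad\mbox{and}\quad\|\rho(x,z^k)-\rho(x,y^k)\|\le\eps .
\]
The reply $x\in X$ to $z^{k_0}$ satisfies $\ell^k(\rho(x,y^k))\le d_C(\rho(x,y^k))\le2\eps$ for all $k\in K(q)$. Proposition \ref{duality} and Lemma \ref{link} give $v(C)\le2\eps$. Hence $v(C)=0$. \hfill$\Box$

\bigskip

\textbf{Proof of Corollary \ref{compact}.} For $y\in\Delta(J)$, one has $P(x,\mathbf s(y))\subset\hP(x,\hs(y))$. So $v(C)$ is at least the right-hand side of (\ref{ordinary}).

For $y\in Y$, the Riesz representation theorem gives $y^\circ\in\Delta(J)$ with the same integrals of continuous functions. By dominated convergence, $\rho(x,\cdot)$ is continuous on $J$. Hence $\rho(x,y)=\rho(x,y^\circ)$ for all $x$. If $f(i,\omega)=\psi(\omega)$ with $\psi$ bounded and continuous, then $j\mapsto Q_{\delta_i,j}f$ is continuous, so
\[
Q_{\delta_i,y}f=\int_S\psi\ ds(i,y^\circ).
\]
Thus $\hs(y)$ determines $\mathbf s(y^\circ)$. It follows that $\hP(x,\hs(y))\subset P(x,\mathbf s(y^\circ))$, which proves (\ref{ordinary}).

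Under the additional assumptions, $x\mapsto\rho(x,y)$ is weakly continuous for each $y\in\Delta(J)$. Then $x\mapsto\sup_{P(x,\mu)}d_C$ is lower semicontinuous on the compact set $\Delta(I)$. The infimum in (\ref{ordinary}) is attained, so $v(C)=0$ is equivalent to (\ref{classical}). \hfill$\Box$

\subsection{Proof of Proposition \ref{examples}}

The first two games use the payoff matrix of the counterexample in \cite{Perchet}, with different signals. Each player chooses a bit, the payoff is the difference of the bits, and $C=\{0\}$.

\medskip

\textbf{I.i.d.\ opponents are too weak.} Let $I=J=\{0,1\}\times\N$. For $i=(a,t)$ and $j=(b,z)$, the payoff is $a-b$. The signal is $(z,b)$ if $t\ge z$, and $(z,*)$ otherwise.

The flag of $y\in\Delta(J)$ determines $y$. Player 1 can reply by giving $a$ the same law as $b$, so (\ref{classical}) holds.

Let $\sigma$ start with $a_1=0$ and any $t_1$. At stage $n\ge2$ it plays $t_n=\max_{m<n}z_m$, with $a_n=b_{n-1}$ if this bit was revealed and $a_n=0$ otherwise. Then $n|\orho_n|$ is at most $1$ plus the number of stages $m<n$ at which the bit was hidden. At such a stage, $z_m$ is strictly larger than all earlier values. Against an i.i.d.\ strategy this has probability at most $1/m$, by symmetry. Hence $\E_{\sigma,\tau}|\orho_n|\le(2+\log n)/n$.

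Now let $\lambda$ be a finitely additive probability on $\N$ that vanishes on finite sets. Let $y_b\in Y$ be its image under $z\mapsto(b,z)$. For all $x$ and $f$,
\[
\big|Q_{x,(0,z)}f-Q_{x,(1,z)}f\big|\le2\|f\|_\infty\ x(t\ge z)\longrightarrow0\quad\mbox{as }z\to\infty .
\]
So $y_0$ and $y_1$ have the same extended flag. Since $\rho(x,y_0)-\rho(x,y_1)=1$ for every $x$, we get $V_n(C)\ge v(C)\ge1/2$.

\medskip

\textbf{Total variation is not sufficient.} Let $I=\{0,1\}$ and $S=\{0,1\}^{\N}$. For $b\in\{0,1\}$, define the Borel set
\[
J_b=\big\{j\in\Delta(S);\ \lim_{t\to\infty}j(\omega_t=b)=1\big\},
\]
and let $J=J_0\cup J_1$. For $j\in J_b$, put $\rho(i,j)=i-b$ and $s(i,j)=j$.

For $y\in\Delta(J)$, dominated convergence gives $s(i,y)(\omega_t=1)\to y(J_1)$. So the flag determines $y(J_1)$, and (\ref{classical}) holds. Moreover $|y(J_1)-y'(J_1)|\le D_\pi(y,y')$ for any $\pi$. The condition of Corollary \ref{finite} therefore holds with $D_\pi$, for $\delta=\eps/2$ and a fine enough grid $X$.

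Suppose that $v(C)<1/2$. Apply Lemma \ref{link} to the tangents $\ell^\pm(z)=\pm z$, with equal weights. It gives a certificate $(x,f)$ with $\sup(f^++f^-)<1$. Let $\alpha=x(\{1\})$ and $\phi^\pm(\omega)=\int f^\pm(i,\omega)\,x(di)$. By (\ref{cert}), $\int\phi^+dj\ge\alpha$ on $J_0$ and $\int\phi^-dj\ge1-\alpha$ on $J_1$. Consequently,
\[
\int\phi^+dj\ge\alpha\quad\mbox{for }j\in J_0,\qquad\int\phi^+dj<\alpha\quad\mbox{for }j\in J_1 .
\]

Each $J_b$ is stable under conditioning on a Borel set of positive probability. Let $A=\{\phi^+<\alpha\}$. If some $j\in J_0$ gave positive probability to $A$, then $j(\cdot\,|A)$ would violate the first inequality. Likewise, no $j\in J_1$ gives positive probability to the complement of $A$. Hence $\mathbf 1_A=b$ almost surely under every $j\in J_b$.

This contradicts a theorem of Blackwell \cite{BlackwellSPLIF}: there is no Borel function $F$ on $\{0,1\}^{\N}$ such that $F(\xi)=c$ almost surely for every sequence $\xi$ of $0$--$1$ random variables converging in probability to a constant $c$. So $V_n(C)\ge v(C)\ge1/2$.

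\medskip

\textbf{The theorem fails in a Hilbert space.} We adapt the classical bisection argument for learning thresholds. Let $I=\N$ and $J=\N^2$. For $j=(\theta,z)$, the signal is $(z,b)$ with $b=\mathbf 1\{z\le\theta\}$. Action $i$ makes a \emph{mistake} if $\mathbf 1\{z\le i\}\ne b$. Let $(e_\theta)$ be the canonical basis of $\ell_2(\N)$. The payoff is $2e_\theta$ after a mistake and $e_\theta$ otherwise. The target is
\[
C=\{w\in\ell_2(\N);\ w_\theta\le1\mbox{ for all }\theta\}.
\]

Mistakes are observed, so an extended flag $\mu$ determines the probability $\mathrm{err}(i)$ that action $i$ makes one. Choose $i$ with $\mathrm{err}(i)\le\inf\mathrm{err}+\eps$. Let $y$ have extended flag $\mu$, and put $p_\theta=y(\{\theta\}\times\N)$, so that $\sum_\theta p_\theta\le1$. Action $\theta$ makes no mistake on $\{\theta\}\times\N$, hence $\mathrm{err}(\theta)\le1-p_\theta$. Therefore
\[
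\rho(i,y)_\theta\le p_\theta+\mathrm{err}(i)\le1+\eps
\qquad\mbox{and}\qquad0\le\rho(i,y)_\theta\le2p_\theta .
\]
By the second inequality, at most one coordinate exceeds $1$. Thus $\rho(i,y)\in C^\eps$, and (\ref{general}) holds.

Given $n$, let Player 2 draw $\theta$ uniformly in $\{1,\dots,2^n\}$ and keep it. Before stage $m\le n$, the values of $\theta$ compatible with the past signals form an interval of $2^{n-m+1}$ integers. Player 2 takes for $z_m$ the least element of its upper half. Given Player 1's history and $i_m$, the number $z_m$ is determined and $b_m$ is a fair bit. So a mistake has probability $1/2$. Since $d_C(\orho_n)$ is the frequency of mistakes, $V_n(C)\ge1/2$. \hfill$\Box$

\subsection{Remarks on the counterexamples}

The three games fail for different reasons. In the first, any two distinct elements of $\Delta(J)$ are distinguished by some action, but no exploration law $\pi$ distinguishes the two bits uniformly. In the second, exploration plays no role and the signals of the two bits are far apart in total variation, but no Borel test separates them uniformly. Domination therefore cannot be dropped from the last sentence of Corollary \ref{finite}. The third shows that relative compactness cannot be weakened to boundedness in Remark \ref{banach}.

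\section{Borel repeated games with incomplete information on one side}\label{sectionAM}

Consider the scalar games $(g^k,s^k)_{k\in K}$ of Section \ref{sectioncert}. Nature draws $k$ from $p\in\Delta(K)$ and reveals it only to Player 2. Game $k$ is then repeated. To keep our notation, the uninformed player is Player 1, and he minimizes. States of probability zero can be deleted, so we assume that $p$ has full support. A strategy of Player 2 is a family $\tau=(\tau^k)_{k\in K}$, and the expected average cost is
\[
\gamma_n(\sigma,\tau)=\sum_kp^k\,\E^k_{\sigma,\tau^k}\big[\og^k_n\big].
\]

Player 1 guarantees $w$ if for every $\eps>0$ there are $\sigma$ and $N$ such that $\gamma_n(\sigma,\tau)\le w+\eps$ for all $\tau$ and $n\ge N$. The definition for Player 2 is symmetric. A number guaranteed by both players is the uniform value.

Let $u$ be given by (\ref{dualformula}). Let $\Cav(u)(q)$ be the supremum of $\sum_l\alpha_lu(q_l)$ over the finite convex decompositions $q=\sum_l\alpha_lq_l$ with positive weights. We have $u\le M$ everywhere, and $u\ge-M$ at the vertices of $\Delta(K)$. So $\Cav(u)$ is finite and concave.

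\begin{theorem}
Let $K$ be finite, $I$, $J$, $S$ standard Borel, each $g^k$ bounded and Borel, and each $s^k$ Borel.
\begin{itemize}
\item[i)] For all $\sigma$ and $n$, $\sup_\tau\gamma_n(\sigma,\tau)\ge\Cav(u)(p)$.
\item[ii)] Player 1 guarantees $\Cav(u)(p)$.
\item[iii)] Assume that $J$ is compact metric, $S$ is Polish, and, for all $k$ and $i$, $g^k(i,\cdot)$ is continuous and $s^k(i,\cdot)$ is weakly continuous. Then countably additive profiles suffice in (\ref{dualformula}), and $\Cav(u)(p)$ is the uniform value.
\end{itemize}
\end{theorem}

\textbf{Proof.} i) The function $q\mapsto\sum_kq^k\sup_{\tau^k}\E^k_{\sigma,\tau^k}[\og^k_n]$ is affine. It lies above $u$ by Proposition \ref{extraction}, hence above $\Cav(u)$.

\medskip

ii) Since $p$ has full support, $\Cav(u)$ has a supergradient at $p$. So there is $\mathbf m\in\R^K$ such that $\langle p,\mathbf m\rangle=\Cav(u)(p)$ and $u(q)\le\langle q,\mathbf m\rangle$ for all $q$. Replacing each $g^k$ by $g^k-\mathbf m^k$ replaces $u(q)$ by $u(q)-\langle q,\mathbf m\rangle\le0$. Apply Proposition \ref{strategy} to these costs, with $r=\eps$, and integrate the tail. This gives $\sigma$ and $N$ such that $\E^k_{\sigma,\tau^k}[\og^k_n]\le\mathbf m^k+3\eps$ for all $k$, $\tau^k$ and $n\ge N$. It remains to average with respect to $p$.

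\medskip

iii) Let $\mathbf y\in NR(q)$. As in the proof of Corollary \ref{compact}, the countably additive profile $((y^k)^\circ)_k$ gives the same costs against every $x$. For the same reason, $s^k(i,(y^k)^\circ)$ does not depend on $k\in K(q)$, for any $i$. So this profile belongs to $NR(q)$, which proves the first assertion.

Player 2 now uses the splitting procedure of \cite{AumannMaschler}. Given $\eps>0$, he chooses a decomposition $p=\sum_l\alpha_lq_l$ and countably additive profiles $\mathbf y_l\in NR(q_l)$ such that
\[
\sum_l\alpha_l\ \inf_x\sum_{k\in K(q_l)}q_l^k\,g^k(x,y_l^k)\ge\Cav(u)(p)-\eps .
\]
In state $k$, he draws $l$ with probability $\alpha_lq^k_l/p^k$ and then plays $y^k_l$ independently at every stage. The conditional laws of $j_{n+1}$ given $j_1,\dots,j_n$ implement this as a Borel strategy.

Given $l$, the state has law $q_l$ and Player 1's observations are independent of it. The conditional expected cost at any stage is therefore $\sum_{k\in K(q_l)}q^k_lg^k(x,y^k_l)$, where $x$ is the conditional law of Player 1's action at that stage. Hence $\gamma_n(\sigma,\tau)\ge\Cav(u)(p)-\eps$ for all $\sigma$ and $n$. Together with ii), this proves iii). \hfill$\Box$

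\end{document}
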